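# Sharp Bounds on Constraint Tracking in Distributed Online Optimization over Unbalanced Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed online optimization with a coupled constraint, each node commonly tracks the total constraint value. This paper asks how much larger than its inputs the tracking variable can become. The available bounds grow with the mixing time and the imbalance of the network, and both can be exponential in the number $N$ of nodes. We show that neither is needed on a fixed directed network: if the weights are at least $a$, the worst-case amplification is $\Theta(N^{3/2}/\sqrt a+N/a)$. The proof rests on a sharp property of Markov chains: a transition probability of a lazy $N$-state chain varies by a total of $\mathcal O(\sqrt N)$ over all time. In contrast, one alternating edge can make the amplification exponential, and we give bounds with asymptotically matching exponents. Finally, a saturation rule makes the amplification linear in $N$ on every switching network without extra communication.

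## I. Introduction

In distributed online convex optimization with coupled constraints, nodes with private time-varying costs draw on common resources, as electric vehicles do when they share a feeder. No node observes the total consumption. A standard remedy is dynamic average consensus [4], [5]. Each node keeps a tracking variable, mixes it with those of its neighbors, and adds the latest change in its own consumption.

Lee and Zavlanos [2] used this tracker on balanced networks, and Li, Yi and Xie [3] combined it with push-sum. Wang, Zhu, Sou and Lu [1] obtained better rates on unbalanced networks with their algorithm DUST. Both [1] and [3] bound the tracker through the perturbed push-sum lemma of [6]. For $p$ constraints with local values of norm at most $F$, the bound in [1, Lemma 1] is

$$B_y=\frac{8N^2F\sqrt p}{r}\Big(1+\frac2{1-\sigma}\Big)+(N+2)F,\tag{1}$$

where $r$ measures imbalance and $\sigma$ is the mixing rate. This bound accounts for two of the three powers of $1/(r(1-\sigma))$ in the regret constant of [1].

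A network that mixes slowly must track slowly. We ask whether it must also *amplify*: what is the smallest $\Gamma$ for which $B_y$ can be replaced by $\Gamma F$? Let $a$ be a lower bound on the positive weights and $B$ the connectivity period. Our contributions are the following.

1. On *fixed* unbalanced networks, the worst-case $\Gamma$ is $\Theta(N^{3/2}/\sqrt a+N/a)$. The upper bound involves neither $r$ nor $\sigma$.
2. On *balanced* networks, fixed or switching, it is $\Theta(N/a)$. For constant $a$, imbalance thus costs a factor of order $\sqrt N$ on fixed networks.
3. On *switching* unbalanced networks, it is $a^{-(1/2+o(1))NB}$ as $N\to\infty$ and $a\to0$.
4. A saturated tracker has gain at most $2N+2$ per coordinate on every network. With this tracker, or with the original one on a fixed network, the regret constant of DUST is linear rather than cubic in $1/(r(1-\sigma))$.

The gain is a total variation of an averaging process, so it is related to the $s$-energy of Chazelle [7]. The bounds in [7] concern cut-balanced switching systems and are exponential in $N$. Oscillations of a fixed chain are limited by the eigenvalue sector of Dmitriev and Dynkin [9] and by its quadratic-form version, which follows from cycle decomposition [10], [11]. We use that known inequality. Applied directly it gives $\Gamma\le N^2/a$, and our main work is to remove a further factor $\sqrt N$. A related effect of periodic weights on noise in push-pull methods appears in [12]. We know of no earlier determination of the worst-case gain.

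Section II defines the gain, and Section III develops the saturated tracker. Section IV states the bounds, Section V describes the extremal networks, and Section VI concludes. The proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $[\cdot]_+$ for the positive part, and $\mathrm i=\sqrt{-1}$. A bar over a nodal variable denotes its average over the nodes. The relation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

## II. Problem Formulation

At time $t$, the $N\ge2$ nodes mix with a nonnegative matrix $W_t=(w_{ij,t})$. There is an edge from $j$ to $i$ when $w_{ij,t}>0$.

**Assumption 1.** For some $a\in(0,1/2]$ and some integer $B\ge1$:

1. All diagonal entries and all positive entries of $W_t$ are at least $a$.
2. Each $W_t$ is column stochastic.
3. For each $k\ge0$, the edges present at times $kB+1,\dots,(k+1)B$ form a strongly connected graph.

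The network is *fixed* if $W_t=W$ for all $t$, and *balanced* if every $W_t$ is doubly stochastic. It has *equal weights* if each node splits evenly among its out-neighbors, itself included.

Let $\Psi(t,s)=W_{t-1}\cdots W_s$ and $\Psi(t,t)=I$. The push-sum weights are $c_t=\Psi(t,1)\mathbf 1$. They sum to $N$, and $r:=\inf_{i,t}c_{i,t}$ is positive. We fix any $\sigma\in(0,1)$ such that

$$\|\Psi(t,s)v\|_1\le4\sigma^{t-s}\|v\|_1\quad\text{whenever }\mathbf 1^Tv=0.\tag{2}$$

These constants play the same roles as in (1). Appendix E recalls why they exist.

At time $t$, the nodes face the problem

$$\min_{x_i\in X_i}\ \sum_i f_{i,t}(x_i)\quad\text{subject to}\quad\sum_i g_i(x_i)\le\mathbf 0_p,\tag{3}$$

where node $i$ learns $f_{i,t}$ after choosing $x_{i,t}$.

**Assumption 2.** Problem (3) is feasible. Each $X_i$ is compact and convex with diameter at most $R$. The functions $f_{i,t}$ and $g_i$ are continuous and convex, with $\|\partial f_{i,t}\|\le G$ and $\|g_i\|\le F$ on $X_i$.

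Write $g_{i,t}=g_i(x_{i,t})$. DUST [1] starts from $\mu_{i,1}=0$ and $y_{i,1}=g_{i,1}$, and updates

$$\hat\mu_{i,t}=\sum_jw_{ij,t}\mu_{j,t},\qquad\lambda_{i,t+1}=\hat\mu_{i,t}/c_{i,t+1},\tag{4}$$

$$x_{i,t+1}=\arg\min_{x\in X_i}\big\{\sqrt t\,\partial f_{i,t}(x_{i,t})^T(x-x_{i,t})+\lambda_{i,t+1}^Tg_i(x)+t\|x-x_{i,t}\|^2\big\},\tag{5}$$

$$y_{i,t+1}=\sum_jw_{ij,t}y_{j,t}+g_{i,t+1}-g_{i,t},\tag{6}$$

$$\mu_{i,t+1}=[\hat\mu_{i,t}+y_{i,t+1}]_+.\tag{7}$$

With $x_t^*$ a solution of (3), the dynamic regret and the constraint violation are

$$\operatorname{Reg}(T)=\sum_{t\le T}\sum_i\big(f_{i,t}(x_{i,t})-f_{i,t}(x^*_{i,t})\big),\qquad\operatorname{Reg}^c(T)=\Big\|\Big[\sum_{t\le T}\sum_ig_{i,t}\Big]_+\Big\|.$$

We also use $V_T=\sum_{t\le T}\sqrt t\sum_i\|x^*_{i,t+1}-x^*_{i,t}\|$.

We define the *peak gain* of the network as

$$\Gamma=\sup\ \|y_{j,t}\|/F,$$

where the supremum runs over $j$, $t$ and all inputs to (6) with $\|g_{i,s}\|\le F$. Our aim is to find the largest possible $\Gamma$ in each class of networks.

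## III. Algorithm Development

The tracker (6) conserves $\sum_iy_{i,t}=\sum_ig_{i,t}$, but it does not prevent large positive and negative values from coexisting. A node emits positive mass when its input rises and negative mass when its input falls. If the network carries these masses to different places, they accumulate.

To prevent this, we let each node circulate only an amount proportional to its push-sum weight and hold the rest. Let $m_{i,t}$ be the projection of $y_{i,t}$ onto $[-2Fc_{i,t},2Fc_{i,t}]^p$. We replace (6) by

$$y_{i,t+1}=y_{i,t}-m_{i,t}+\sum_jw_{ij,t}m_{j,t}+g_{i,t+1}-g_{i,t}.\tag{8}$$

Since $c_{t+1}=W_tc_t$, the mass that a node receives always fits within its next threshold. Only its own input can make it overflow. This is a form of anti-windup. Saturation also appears in dynamic consensus in [13], where it models limited control authority.

**Algorithm 1: DUST with saturated tracking**

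1. Node $i$ picks $x_{i,1}\in X_i$ and sets $c_{i,1}=1$, $\mu_{i,1}=0$, $y_{i,1}=g_{i,1}$.
2. For $t=1,2,\dots$:
   - Node $j$ computes $m_{j,t}$ and sends $w_{ij,t}(c_{j,t},\mu_{j,t},m_{j,t})$ to each out-neighbor $i$.
   - Node $i$ computes $c_{i,t+1}$ and applies (4), (5), (8) and (7), in this order.

The messages have the same size as in DUST. The nodes need to know $F$, but no global network parameter.

## IV. Peak Gain, Regret and Violation Bounds

We begin with two lemmas. For a row-stochastic matrix $P$, write $P^n_{ij}=(P^n)_{ij}$ and

$$D_{ij}=P^0_{ij}+\sum_{n\ge0}|P^{n+1}_{ij}-P^n_{ij}|.$$

**Lemma 1.** Under Assumption 1,

$$\Gamma=\sup_{j,t}\Big(1+\sum_{s<t}\sum_i\big|\Psi(t,s)_{ji}-\Psi(t,s+1)_{ji}\big|\Big).\tag{9}$$

On a fixed network, $\Gamma=\max_j\sum_iD_{ij}$ with $P=W^T$. Moreover, $\Gamma$ is unchanged if we allow only inputs generated by DUST with $p=1$ and linear costs.

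*Proof.* See Appendix A.

Thus $\Gamma F$ is the best possible replacement for (1) among bounds that, like (1), do not involve $G$. The next lemma is the main technical result.

**Lemma 2.** Let $P$ be any $N\times N$ row-stochastic matrix with all diagonal entries at least $a\in(0,1/2]$. Then, for all $i,j$,

$$D_{ij}\lesssim\sqrt{N/a}+1/a\qquad\text{and}\qquad D_{ij}\le N/a.$$

*Proof.* See Appendix B.

Lemma 2 needs neither reversibility nor any bound on the mixing time. A chain may oscillate on many widely separated time scales, and the lemma bounds their combined contribution.

**Theorem 1.** On every fixed network satisfying Assumption 1,

$$\Gamma\lesssim\frac{N^{3/2}}{\sqrt a}+\frac Na\qquad\text{and}\qquad\Gamma\le\frac{N^2}a.\tag{10}$$

Conversely, for all $N\ge3$ and $a\le1/3$, some such network has $\Gamma\gtrsim N^{3/2}/\sqrt a+N/a$. The order $N^{3/2}$ is attained even with equal weights and at most three out-neighbors per node.

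*Proof.* See Appendix C.

For equal weights one may take $a=1/N$. Theorem 1 then gives $\Gamma\lesssim N^2$ on every fixed digraph, whereas (1) can be exponential in $N$.

Next, we allow the network to switch.

**Theorem 2.** Every balanced network satisfying Assumption 1 has $\Gamma\le N/a$. Some fixed balanced network has $\Gamma\ge N/(2\pi a)$.

*Proof.* See Appendix D.

**Theorem 3.** Every network satisfying Assumption 1 has

$$\Gamma\le1+N^2B\,a^{-NB/2}.$$

For all $N\ge5$, $B\ge1$ and $a\le1/4$, some such network has

$$\Gamma\ge\tfrac1{320}(3a)^{-(N-4)B/2}.$$

For $B=1$, this network alternates between two strongly connected graphs that differ only in the endpoint of one edge.

*Proof.* See Appendix E.

Exponential amplification therefore requires both imbalance and switching. Saturation removes it.

**Theorem 4.** Suppose Assumption 1 holds and $\|g_{i,t}\|\le F$. Each coordinate of the tracker (8) satisfies

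$$\sum_iy_{i,t}=\sum_ig_{i,t},\qquad|y_{i,t}|\le2F(c_{i,t}+1)\le(2N+2)F.$$

Let $\tau$ be the least integer with $4\sigma^\tau\le r/(4N)$, and let $L=(\lceil4N/r\rceil+1)\tau$. In each coordinate, the tracking error $E_t=\|y_t-c_t\bar g_t\|_1$ satisfies

$$E_{t+L}\le\tfrac12E_t+2\sum_{s=t}^{t+L-1}\|g_{s+1}-g_s\|_1.\tag{11}$$

*Proof.* See Appendix F.

In particular, $y_{i,t}/c_{i,t}-\bar g_t\to0$ whenever the input increments tend to zero. The linear tracker satisfies (11) with $L=\tau$, so the guaranteed settling time becomes longer by a factor of order $N/r$.

**Theorem 5.** Suppose Assumptions 1 and 2 hold. Put $Y=N\Gamma F$ for DUST and $Y=4\sqrt p\,NF$ for Algorithm 1, and let

$$K=\frac{14Y^2}{r(1-\sigma)}+\frac{NG^2}4.$$

Then

$$\operatorname{Reg}(T)\le(2K+NR^2)\sqrt T+2RV_T,$$

$$\operatorname{Reg}^c(T)\le NF+\sqrt{2N\big((K+NR^2)T+NGR\,T^{3/2}\big)}.$$

*Proof.* See Appendix G.

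The network factor reported in [1, Remark 1] is $N^6/(r^3(1-\sigma)^3)$. For constant $a$ and $p$, Theorem 5 gives $N^5/(r(1-\sigma))$ for DUST on fixed networks, and $N^2/(r(1-\sigma))$ for Algorithm 1 on all networks. Its proof uses only the conservation law and the size of $y$. It therefore measures what amplification costs in this analysis, and we do not claim that these regret constants are optimal.

**Remark 1.** The extra $\sqrt N$ in Theorem 1 also requires irreversibility. If $P$ is reversible, then $P^n_{jj}$ is a convex combination of powers $\lambda^n$ with $\lambda\in[2a-1,1]$. Hence $D_{jj}\le1/a$. Since $D_{ij}\le D_{jj}$ (Appendix B), we get $\Gamma\le N/a$ however unbalanced the network is.

## V. Examples

We describe the extremal networks through the random walk that moves from $j$ to $i$ at time $t$ with probability $w_{ij,t}$. The reservoirs below are versions of the familiar winning-streak chain.

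**Example 1 (ring).** The nodes form a directed cycle. The walk stays with probability $a$ and otherwise advances.

**Example 2 (ring with a reservoir).** Assume $aN$ is large, and choose $m$ with $\sqrt{aN}\le2^m<2\sqrt{aN}$.

- From node $1$, the walk moves to $1$ or $2$, each with probability $1/2$.
- From $k\in\{2,\dots,m\}$, it moves to $1$, $k$ or $k+1$, each with probability $1/3$.
- From $k>m$, it stays with probability $a$ and otherwise advances, with $N$ followed by $1$.

The first $m$ nodes hold the walk for about $\sqrt{aN}$ steps, which matches the standard deviation of a trip around the ring. They concentrate a circulating wave at node $1$ without destroying its resonance.

**Example 3 (two reservoirs and a pump).** One node $v$ is the pump. The others form two ordered lists, called reservoirs, each with at least $m=\lfloor(N-1)/2\rfloor$ nodes. Their first nodes $o$ and $o'$ are the heads.

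- Every reservoir node always has a self-loop and an edge to its own head.
- At times divisible by $B$, it also has an edge to its successor. The last node instead has edges to the other head and to $v$.
- A move to the node's own head takes all the probability left after each other available move receives $a$.
- The pump stays with probability $1/2$. Otherwise it moves to $o$ at odd times and to $o'$ at even times.

An alternating input at the pump fills one reservoir with positive mass and the other with negative mass. If $B=1$ and the pump's edge is frozen, the network still mixes exponentially slowly, but Theorem 1 applies.

For a numerical comparison, take $N=10$, $B=p=1$ and equal weights. With the worst-case estimates of $r$ and $\sigma$ given in [1], the bound (1) is about $1.6\times10^{24}F$. Theorem 3 gives about $10^7F$, Theorem 1 gives $10^3F$ on fixed networks, and Theorem 4 gives $22F$.

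## VI. Conclusion

We have determined, up to absolute constants, the worst-case gain of constraint tracking on fixed networks and on balanced networks. For constant $a$, it has order $N^{3/2}$ and $N$, respectively. It becomes exponential only when imbalance and switching occur together, and a local saturation then restores a linear bound. Whether the longer settling time of the saturated tracker can be avoided remains open.

## Appendix

### A. Proof of Lemma 1

Unrolling (6) and summing by parts gives, in each coordinate,

$$y_t=g_t+\sum_{s<t}\big(\Psi(t,s)-\Psi(t,s+1)\big)g_s.\tag{12}$$

The triangle inequality gives the upper bound in (9). For equality, take each input to be $\pm F$ times a fixed unit vector, with the sign of its coefficient. The formula for fixed networks follows from $\Psi(t,s)_{ji}=P^{t-s}_{ij}$.

Now let $X_i=[-1,1]$ and $g_i(x)=Fx$, and prescribe any finite sequence of decisions. The multiplier $\lambda_{i,t+1}$ depends only on the decisions up to time $t$. If $f_{i,t}$ is linear with slope $-\big(F\lambda_{i,t+1}+2t(x_{i,t+1}-x_{i,t})\big)/\sqrt t$, then (5) returns the prescribed $x_{i,t+1}$. ∎

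### B. Proof of Lemma 2

The partial sums of $D_{ij}$ are continuous in $P$, so we may assume that $P$ is irreducible. Fix $j$ and put $u_n=P^n_{jj}$, $u_{-1}=0$ and $d_n=u_n-u_{n-1}$. The sequence $(P^n_{ij})_n$ is the convolution of $(u_n)$ with the law of the hitting time of $j$ from $i$. Hence

$$D_{ij}\le D_{jj}=\sum_{n\ge0}|d_n|.$$

Let $\phi$ be the stationary distribution, and equip $\mathbb C^N$ with $\langle z,z'\rangle=\sum_i\phi_iz_i\overline{z'_i}$ and its norm $\|\cdot\|_\phi$. Put $A=I-P$ and $\mathcal E(z)=\operatorname{Re}\langle Az,z\rangle$. Write $P=aI+(1-a)\tilde P$ with $\tilde P$ stochastic. We first recall the known sector inequality.

**Lemma 3.** Either $\langle Az,z\rangle=0$ or $|\arg\langle Az,z\rangle|\le\pi/2-\pi/N$. Moreover, $|\langle Az,z'\rangle|\le\frac N2\sqrt{\mathcal E(z)\mathcal E(z')}$.

*Proof.* We have $\langle Az,z'\rangle=\sum_{i\ne l}\phi_iP_{il}(z_i-z_l)\overline{z'_i}$. The numbers $\phi_iP_{il}$ form a circulation, which is a nonnegative combination of directed cycles of lengths $k\le N$. Each cycle contributes the form of a normal matrix with eigenvalues $\lambda=1-e^{2\pi\mathrm il/k}$. These satisfy $\operatorname{Re}\lambda\ge|\lambda|\sin(\pi/N)\ge2|\lambda|/N$. Diagonalize each form and sum over the cycles, using Cauchy–Schwarz for the second claim. ∎

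Since $\tilde P$ is a contraction, $\|z\|_\phi^2-\|Pz\|_\phi^2\ge2a\mathcal E(z)$. For the unit vector $z=e_j/\sqrt{\phi_j}$, this gives $\sum_k\mathcal E(P^kz)\le1/(2a)$. The same holds for the adjoint $P^*$. Now

$$d_{n+1}=-\big\langle AP^{\lceil n/2\rceil}z,(P^*)^{\lfloor n/2\rfloor}z\big\rangle,$$

so Lemma 3 yields $D_{jj}\le1+N/(2a)\le N/a$. This is the second claim of Lemma 2.

For the first claim, let $\zeta\ge1$ be the return time to $j$, so that $\Pr(\zeta=1)\ge a$. Define

$$\psi(s)=\mathbb E(1-e^{-s\zeta}),\qquad U(s)=\mathbb E\sum_{k=0}^{\zeta-1}e^{-sk},\qquad h(\omega)=\frac{\omega^2}{\psi(\omega)}.$$

By the renewal equation, for $\operatorname{Re}s>0$,

$$\Phi(s):=\sum_{n\ge0}d_ne^{-sn}=\frac{1-e^{-s}}{\psi(s)}=\frac1{U(s)}=\Big[\Big(I+\frac A{e^s-1}\Big)^{-1}\Big]_{jj}.\tag{13}$$

On the positive axis, $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(\omega)\ge1-e^{-\omega}$. There $\Phi$ is nondecreasing and at most $1$.

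Put $M=8N$. We use the following standard consequence of the Schwarz lemma.

(S) If $f$ is analytic with $\operatorname{Re}f\ge0$ on a disc of radius $\varrho$, then $|f'|\le2\operatorname{Re}f/\varrho$ at the center.

**Lemma 4.** Let $s=\epsilon+\mathrm i\xi$ with $0<\epsilon\le1$ and $|\xi|\le\pi$. Let $\omega\le2$ satisfy $\epsilon\le\omega\le|s|\le3\omega$. Then $|\Phi(s)|\asymp\omega/|\psi(s)|$, and:

- (a) $|\psi(s)|\ge\psi(\epsilon)$, and $\epsilon|\Phi'(s)|\lesssim|\Phi(s)|\,\psi(\epsilon)/|\psi(s)|$.
- (b) $|\psi(s)|\gtrsim ah(\omega)$. If $\psi(\omega)\le1/8$, then $|\psi(s)|\gtrsim h(\omega)$.
- (c) $|\Phi'(s)|\lesssim|\Phi(s)|/(a\omega^2)$.
- (d) If $\omega\le1/M$ and $\epsilon\le\omega/M$, then $|\Phi'(s)|\lesssim(M/\omega)|\operatorname{Im}\Phi(s)|$.

*Proof.* We have $|1-e^{-s}|\asymp\omega$, which gives the first claim. By symmetry, assume $\xi\ge0$.

(a) Clearly $\operatorname{Re}\psi(s)\ge\psi(\epsilon)$ and $\epsilon|\psi'(s)|\le\epsilon\psi'(\epsilon)\le\psi(\epsilon)$. Also

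$$|\psi(s)|\le\mathbb E\min(2,3\omega\zeta)\lesssim\psi(\omega)\le(\omega/\epsilon)\psi(\epsilon).$$

Insert these bounds in $\Phi'/\Phi=1/(e^s-1)-\psi'/\psi$.

(b) We use $|1-z|^2\le2\operatorname{Re}(1-z)$ for $|z|\le1$. The event $\zeta=1$ gives $\operatorname{Re}\psi(s)\gtrsim a\omega^2$, which suffices when $\psi(\omega)>1/8$.

Suppose $\psi(\omega)\le1/8$, and note that $h(\omega)\lesssim\omega$. If $\epsilon\ge\omega/2$, then $|\psi(s)|\ge\psi(\omega/2)\gtrsim\omega$, and we are done. Otherwise $\xi\ge\omega/2$. The event $\zeta>1/(3\omega)$ has probability at most $4\psi(\omega)\le1/2$. Outside this event, $e^{-\epsilon\zeta}\sin(\xi\zeta)\gtrsim\omega$. By Cauchy–Schwarz, the event contributes at most $\sqrt{8\psi(\omega)\operatorname{Re}\psi(s)}$ in absolute value to $\operatorname{Im}\psi(s)$. Thus

$$\omega\lesssim|\psi(s)|+\sqrt{\psi(\omega)|\psi(s)|},$$

and $|\psi(s)|\gtrsim\min(\omega,h(\omega))\gtrsim h(\omega)$.

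(c) Put $z=(1-a)/(e^s-a)$ and $f(z)=\sum_n\tilde P^n_{jj}z^n$. Then $\Phi(s)=\frac{e^s-1}{e^s-a}f(z)$. The renewal equation for $\tilde P$ shows that $\operatorname{Re}f>0$ on the unit disc. From

$$|e^s-a|^2=(e^\epsilon-a)^2+2ae^\epsilon(1-\cos\xi)$$

we get $1-|z|\gtrsim\epsilon+a\xi^2\ge a\omega^2$. Apply (S) with radius $1-|z|$, and note that $|dz/ds|\lesssim1$. The logarithmic derivative of the prefactor is $\mathcal O(1/\omega)$, and $1/\omega\le1/(a\omega^2)$.

(d) Let $|s'-s|<\omega/M$ and $\nu=e^{s'}-1=s'\int_0^1e^{vs'}dv$. We have $|\operatorname{Re}s'|\le\omega/(4N)$ and $\omega/2\le|s'|\le1/(2N)$. Hence

$$|\arg\nu-\pi/2|\le\frac1N+\frac1{2N}<\frac\pi N.$$

By Lemma 3, $\langle Az,z\rangle/\nu$ is zero or has negative imaginary part. For $z\ne0$, the number $\langle(I+A/\nu)z,z\rangle$ is therefore nonzero and has nonpositive imaginary part. In particular, $I+A/\nu$ is invertible, and (13) extends $\Phi$ analytically to this disc.

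For $z=(I+A/\nu)^{-1}e_j$, the same number equals $\phi_j\overline{\Phi(s')}$. Thus $\operatorname{Im}\Phi\ge0$ on the disc. Apply (S) to $-\mathrm i\Phi$. ∎

We now prove the first claim of Lemma 2 in four steps.

*Step 1: decomposition in time and frequency.* Let $\epsilon\le1$ and $\omega\le2$ range over powers of two with $\epsilon\le\omega$. Put $q=\omega/\epsilon$ and

$$I_{\epsilon,\omega}=\{\xi\in[-\pi,\pi]:\omega\le|\epsilon+\mathrm i\xi|<2\omega\},$$

$$J(\epsilon,\omega)^2=\epsilon\int_{I_{\epsilon,\omega}}|\Phi'(\epsilon+\mathrm i\xi)|^2d\xi,\qquad S(\omega)=\sum_\epsilon J(\epsilon,\omega).$$

By Cauchy–Schwarz and Parseval,

$$\sum_{1/\epsilon\le n<2/\epsilon}|d_n|\lesssim\Big(\epsilon\sum_nn^2d_n^2e^{-2\epsilon n}\Big)^{1/2}\lesssim\sum_\omega J(\epsilon,\omega).$$

Hence $D_{jj}\lesssim1+\sum_\omega S(\omega)$. We need three estimates.

First, if $|\psi|\ge\delta>0$ and $\epsilon|\Phi'|\le\gamma|\Phi|$ on $\epsilon+\mathrm iI_{\epsilon,\omega}$, then

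$$J(\epsilon,\omega)\lesssim\gamma\sqrt{q\,h(\omega)/\delta}.\tag{14}$$

To see this, regard $f=1/(\psi+\delta)$ as an analytic function of $z=e^{-s}$ on the unit disc. It satisfies $\operatorname{Re}f\ge\delta|f|^2$. Apply the Poisson formula on the circle $|z|=e^{-\epsilon}$ at the point $e^{-\epsilon-\omega}$. The kernel is $\gtrsim1/\omega$ for $|\xi|\le2\omega$, so

$$\int_{I_{\epsilon,\omega}}|f|^2d\xi\lesssim\frac\omega{\delta\psi(\omega)}.$$

Since $|\Phi|\lesssim\omega|f|$ on this set, (14) follows.

Second, put $\rho=a\omega^2/8$ if $\omega>1/M$, and $\rho=\omega/M$ otherwise. Then

$$|\psi|\gtrsim\psi(\rho)\quad\text{on }\epsilon+\mathrm iI_{\epsilon,\omega}.\tag{15}$$

For $\epsilon\ge\rho$ this follows from Lemma 4(a). For $\epsilon<\rho$, part (c) or (d) gives $|\Phi'/\Phi|\lesssim1/\rho$ along the segment from $\epsilon+\mathrm i\xi$ to $\rho+\mathrm i\xi$. Thus $|\Phi(\epsilon+\mathrm i\xi)|\lesssim|\Phi(\rho+\mathrm i\xi)|\lesssim\omega/\psi(\rho)$, which is (15).

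Third, for every $Q>0$, summing over powers of two gives

$$\sum_q\sqrt q\,\min(1,Q/q)\lesssim\sqrt Q.\tag{16}$$

*Step 2: frequencies $\omega>1/M$.* By parts (a) and (c), we may take $\gamma\asymp\min(1,1/(qa\omega))$. For any admissible $\delta$ that does not depend on $\epsilon$, (14) and (16) give

$$S(\omega)\lesssim\sqrt{h(\omega)/(a\omega\delta)}.$$

If $\psi(\omega)\le1/8$, take $\delta\asymp h(\omega)$ by part (b). These frequencies contribute $\lesssim\sum_{\omega>1/M}(a\omega)^{-1/2}\lesssim\sqrt{N/a}$.

Let $\omega_0$ be the least of the remaining frequencies above $1/M$, if there is one. For $\omega\ge\omega_0$ we have $h(\omega)\le8\omega^2$. By (15) and concavity, we may take $\delta\asymp\min(1,a\omega^2/\omega_0)$. Then

$$S(\omega)\lesssim\sqrt{\omega/a}+a^{-1}\sqrt{\omega_0/\omega},$$

and these terms sum to $\mathcal O(1/a)$.

*Step 3: quiet frequencies $\omega\le1/M$.* Suppose $\operatorname{Re}s\ge0$ and $\omega/2\le|s|\le3\omega$. For every $n\ge1$,

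$$\Big|\sum_{k<n}(e^{-sk}-e^{-\omega k})\Big|\lesssim\min\{\omega n(n-1),1/\omega\}\lesssim\sum_{k<n}(e^{-\omega k}-e^{-2\omega k}).$$

The first inequality combines a termwise estimate with the formula for a geometric sum. The second keeps only the terms with $k\le1/\omega$. Taking $n=\zeta$ and expectations gives an absolute constant $C_1\ge1$ with

$$|U(s)-U(\omega)|\le C_1\big(U(\omega)-U(2\omega)\big).$$

Call $\omega\le1/M$ *quiet* if the right side is at most $U(\omega)/2$, and *active* otherwise. For quiet $\omega$ and all such $s$,

$$|\Phi(s)-\Phi(\omega)|\lesssim\Delta(\omega):=\Phi(2\omega)-\Phi(\omega).$$

Cauchy's estimate on a disc of radius $\epsilon/2$ gives $\epsilon|\Phi'|\lesssim\Delta(\omega)$ on $\epsilon+\mathrm iI_{\epsilon,\omega}$. For $q\ge M$, part (d) improves this to $\epsilon|\Phi'|\lesssim(M/q)\Delta(\omega)$, because $\Phi(\omega)$ is real.

The set $I_{\epsilon,\omega}$ has measure at most $4\omega$, so (16) gives $S(\omega)\lesssim\sqrt M\Delta(\omega)$. The increments $\Delta(\omega)$ sum to at most $1$. Quiet frequencies therefore contribute $\mathcal O(\sqrt N)$.

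*Step 4: active frequencies.* Define

$$x_q(\omega)=\frac{ah(\omega)}{\psi(\omega/q)}=a\,\Phi(\omega)\cdot\frac\omega{1-e^{-\omega}}\cdot\frac\omega{\psi(\omega/q)}.$$

For fixed $q$, all three factors are nondecreasing in $\omega$. If $\omega$ is active, then $\Phi(2\omega)\ge(1+\frac1{2C_1})\Phi(\omega)$. Thus $x_q$ grows at least geometrically along the active frequencies. With $\chi(x)=\min(x,1/x)^{1/2}$, we obtain

$$\sum_{\omega\text{ active}}\chi(x_q(\omega))\lesssim1\quad\text{uniformly in }q\ge1.\tag{17}$$

For $q\le M$, put $X=\max(1,x_q(\omega))$. Parts (a) and (b) allow $\delta\asymp X\psi(\epsilon)$ and $\gamma\asymp1/X$. By (14),

$$J(\omega/q,\omega)\lesssim\sqrt{q/a}\;x_q(\omega)^{1/2}X^{-3/2}\le\sqrt{q/a}\;\chi(x_q(\omega)).$$

Summing first over $\omega$ by (17), and then over $q\le M$, gives $\mathcal O(\sqrt{N/a})$.

For $q>M$, put $X=\max(1,x_M(\omega))$. By (15) and part (b), we may take $\delta\asymp X\psi(\omega/M)$. Parts (a) and (d) allow $\gamma\asymp\min(1/X,M/q)$. By (14) and (16),

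$$\sum_{q>M}J(\omega/q,\omega)\lesssim\sqrt{\frac MX}\sqrt{\frac{x_M(\omega)}{aX}}=\sqrt{M/a}\;\chi(x_M(\omega)).$$

By (17), these terms also sum to $\mathcal O(\sqrt{N/a})$. Steps 2–4 together prove Lemma 2. ∎

### C. Proof of Theorem 1

Lemmas 1 and 2 give (10).

In Example 1, $W$ has an eigenvector with entries of modulus one and eigenvalue $\lambda=a+(1-a)e^{2\pi\mathrm i/N}$. Each row of $W^{n+1}-W^n$ therefore has $\ell_1$ norm at least $|\lambda|^n|1-\lambda|$. Hence

$$\Gamma\ge\frac{|1-\lambda|}{1-|\lambda|^2}=\frac1{2a\sin(\pi/N)}\ge\frac N{2\pi a}.\tag{18}$$

This proves the converse when $aN$ is below any fixed constant. Otherwise $N^{3/2}/\sqrt a$ is the dominant term, and we use Example 2 with $j=1$.

An excursion from node $1$ reaches node $m+1$ with probability $\beta=2^{-m}\asymp(aN)^{-1/2}$. Let $H$ be the indicator of this event. Write $\zeta=\zeta_0+HZ$, where $\zeta_0$ is the first positive time at which the walk is at $1$ or $m+1$, and $Z$ is an independent travel time from $m+1$ to $1$.

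Each step ends $\zeta_0$ with probability at least $1/3$, so $\mathbb E\zeta_0^2\lesssim1$. The variable $Z$ is a sum of $N-m$ independent geometric variables, so $\mathbb EZ\asymp N$ and $\operatorname{Var}Z\le4aN$.

Put $\ell=\mathbb EZ+\mathbb E\zeta_0/\beta\asymp N$, $\xi=2\pi/\ell$ and $\tilde\zeta=\zeta-\ell H$. Then $e^{-\mathrm i\xi\zeta}=e^{-\mathrm i\xi\tilde\zeta}$, $\mathbb E\tilde\zeta=0$, and

$$\mathbb E\tilde\zeta^2\lesssim1+\beta aN+1/\beta\lesssim\sqrt{aN}.$$

Taylor's formula gives $|\psi(\mathrm i\xi)|\lesssim\xi^2\sqrt{aN}$. Since $\sum|d_n|<\infty$, the identity $\Phi\psi=1-e^{-s}$ extends to the imaginary axis. Therefore $|\Phi(\mathrm i\xi)|\gtrsim\sqrt{N/a}$.

For $i>m$, the hitting time $Z_i$ of node $1$ has variance at most $4aN$. Thus $|\mathbb Ee^{-\mathrm i\xi Z_i}|\ge1-2aN\xi^2\ge1/2$, since $N$ is large. The convolution identity of Appendix B gives

$$D_{i1}\ge|\mathbb Ee^{-\mathrm i\xi Z_i}|\,|\Phi(\mathrm i\xi)|\gtrsim\sqrt{N/a}.$$

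There are at least $N/2$ such nodes, so $\Gamma\gtrsim N^{3/2}/\sqrt a$.

All positive weights are at least $\min(a,1/3)$. The calculation also holds for $a=1/2$, where Examples 1 and 2 have equal weights. ∎

### D. Proof of Theorem 2

The lower bound is (18). For the upper bound we use $\mathcal H(u)=\sum_{i<l}|u_i-u_l|$, a potential in the spirit of the ordered sums in [7], [8].

Let $\Pi$ be a permutation matrix, and let $u$ be a zero-one vector with $k$ ones. If $\|u-\Pi u\|_1=2d$, direct counting gives $\mathcal H(u)=k(N-k)$ and $\mathcal H(\frac{u+\Pi u}2)=k(N-k)-d^2$. Since $d^2\ge d$,

$$\mathcal H(u)-\mathcal H\Big(\frac{u+\Pi u}2\Big)\ge\tfrac12\|u-\Pi u\|_1.$$

This extends to all $u\ge0$ by integrating over level sets. Indeed, $\mathcal H(u)$ and $\|u-\Pi u\|_1$ are additive over the level sets of $u$, and $\mathcal H$ is subadditive.

By Birkhoff's theorem, $W_s^T$ is a convex combination of matrices $aI+(1-a)\Pi=2a\frac{I+\Pi}2+(1-2a)\Pi$. Convexity and permutation invariance of $\mathcal H$ give

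$$\mathcal H(u)-\mathcal H(W_s^Tu)\ge\frac a{1-a}\|u-W_s^Tu\|_1.$$

Apply this to $u=\Psi(t,s+1)^Te_j$ and sum over $s<t$. Since $\mathcal H(e_j)=N-1$, formula (9) gives $\Gamma\le1+(1-a)(N-1)/a\le N/a$. ∎

### E. Proof of Theorem 3

*Upper bound.* We use the standard scrambling argument. Split time into consecutive blocks of length $\ell=B\lfloor N/2\rfloor$. The set of nodes reachable from a given node never shrinks, and it grows in each connectivity period until it contains every node. After one block it has more than $N/2$ elements.

Any two columns of a block product therefore have entries of at least $a^\ell$ in a common row. Hence the product contracts zero-sum vectors in $\ell_1$ by a factor $1-a^\ell$. Any $n$ consecutive steps contain at least $\lfloor n/\ell\rfloor-1$ complete blocks. This proves (2) with $\sigma=(1-a^\ell)^{1/\ell}$. The same reachability argument gives $r\ge a^{NB}$.

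For $p=1$, the $s$-th term of (12) is $\Psi(t,s+1)(W_s-I)g_s$. The vector $(W_s-I)g_s$ has zero sum and $\ell_1$ norm at most $2NF$. Each entry of a zero-sum vector is at most half its $\ell_1$ norm in absolute value. Summing over $s$ gives

$$\Gamma\le1+N\ell(1+a^{-\ell})\le1+N^2Ba^{-NB/2}.$$

*Lower bound.* Example 3 satisfies Assumption 1. From every reservoir node, the walk moves to its own head with probability at least $1-3a\ge1/4$.

To leave a reservoir from its head, the walk must make at least $m$ forward moves within one excursion from the head. These occur at distinct multiples of $B$. After the first of them, the walk must avoid the head for $(m-1)B$ steps. This has probability at most $\beta=(3a)^{(m-1)B}$. By a union bound, the walk escapes within $n=\lfloor1/(20\beta)\rfloor$ steps with probability at most $1/20$.

Let $u_s(i)=\Psi(n+1,s)_{oi}$, the probability of being at $o$ at time $n+1$ when starting from $i$ at time $s$. For $1\le s\le n+1$,

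$$u_s(o)-u_s(o')\ge\tfrac{19}{20}\cdot\tfrac14-\tfrac1{20}=\tfrac3{16}.$$

Let $o_s$ be the head to which the pump points at time $s$, and put $\delta_s=u_s(v)-u_{s+1}(v)$. The pump's rule gives

$$u_{s+1}(o_s)=u_{s+1}(v)+2\delta_s,\qquad u_{s+2}(o_{s+1})=u_{s+1}(v)+\delta_{s+1}.$$

The heads $o_s$ and $o_{s+1}$ differ, so one left side is at least $19/80$ and the other is at most $1/20$. Thus $|2\delta_s-\delta_{s+1}|\ge3/16$ for $1\le s<n$. Summing gives $\sum_{s\le n}|\delta_s|\ge(n-1)/16$.

By (9), $\Gamma\ge1+(n-1)/16\ge1/(320\beta)$. Finally, $m-1\ge(N-4)/2$. ∎

### F. Proof of Theorem 4

We may take $p=1$. Conservation follows from column stochasticity. Put $b_t=y_t-m_t$ and $z_t=g_t-b_t$, so that $z_1=g_1$. By (8),

$$y_{i,t+1}=(W_tm_t)_i+g_{i,t+1}-z_{i,t}.$$

Since $|(W_tm_t)_i|\le2Fc_{i,t+1}$, there is a $\theta\in[0,1]$ with $m_{i,t+1}=(W_tm_t)_i+\theta(g_{i,t+1}-z_{i,t})$. Therefore

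$$z_{i,t+1}=\theta g_{i,t+1}+(1-\theta)z_{i,t}.\tag{19}$$

By induction, $|z_{i,t}|\le F$ and $|b_{i,t}|\le2F$. This proves the size bound. It also gives $|\bar m_t|=|\bar z_t|\le F$.

The map $y\mapsto y-m+W_tm$ is nonexpansive in $\ell_1$, because $m_i$ and $y_i-m_i$ are both nondecreasing in $y_i$. It sends $\kappa c_t$ to $\kappa c_{t+1}$ whenever $|\kappa|\le F$.

Suppose first that the inputs are frozen from time $t$. Then $E_s$ is nonincreasing for $s\ge t$. By (19), each $b_{i,s}$ moves monotonically toward zero, and $m_{s+1}=W_sm_s+b_s-b_{s+1}$. The zero-sum vector $m_s-c_s\bar m_s$ has $\ell_1$ norm at most $3NF$. By (2) and the choice of $\tau$,

$$|m_{i,s+\tau}|\le Fc_{i,s+\tau}+rF/2+\|b_s\|_1-\|b_{s+\tau}\|_1.$$

If $b_{i,s+\tau}\ne0$, the left side equals $2Fc_{i,s+\tau}$, so $\|b\|_1$ has dropped by at least $rF/2$. Since $\|b_t\|_1\le2NF$, we have $b=0$ after $\lceil4N/r\rceil\tau$ steps. From then on the tracker is linear, and $\tau$ further steps at least halve the error.

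For general inputs, let $\Sigma$ be the sum in (11). By nonexpansiveness, $y_{t+L}$ differs from its frozen counterpart by at most $\Sigma$ in $\ell_1$. The same holds for $c_{t+L}\bar g_{t+L}$. This proves (11). ∎

### G. Proof of Theorem 5

We follow the drift argument of [1]. For both algorithms, $\sum_i\|y_{i,t}\|\le Y$ and $Y\ge NF$. Put

$$\varepsilon_{i,t+1}=\mu_{i,t+1}-\hat\mu_{i,t}=\max(y_{i,t+1},-\hat\mu_{i,t}),$$

where the maximum is coordinatewise. Then $\|\varepsilon_{i,t}\|\le\|y_{i,t}\|$, and

$$\hat\mu_t-c_{t+1}\bar\mu_t=\sum_{k=2}^t\Psi(t+1,k)(\varepsilon_k-c_k\bar\varepsilon_k).$$

Projecting onto any unit vector of $\mathbb R^p$ and applying (2) gives

$$\|\lambda_{i,t+1}-\bar\mu_t\|\le\Lambda:=\frac{4Y}{r(1-\sigma)}.$$

The vector $\varepsilon_{i,t+1}-y_{i,t+1}$ lies coordinatewise between $0$ and $|y_{i,t+1}|$. It vanishes in every coordinate where $\hat\mu_{i,t}\ge|y_{i,t+1}|$. Its inner product with $\lambda_{i,t+1}$ is therefore at most $\|y_{i,t+1}\|^2/r$.

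Now use conservation and $\bar\mu_{t+1}=\bar\mu_t+\bar\varepsilon_{t+1}$. For any feasible $\tilde x$,

$$\tfrac N2\big(\|\bar\mu_{t+1}\|^2-\|\bar\mu_t\|^2\big)\le\frac{Y^2}{2N}+\frac{Y^2}r+(Y+2NF)\Lambda+\sum_i\lambda_{i,t+1}^T\big(g_{i,t+1}-g_i(\tilde x_i)\big).$$

The objective in (5) is $2t$-strongly convex, and $\sqrt t\,Gd-td^2\le G^2/4$ for all $d$. The right side is therefore at most

$$K+\sum_i\Big[\sqrt t\,\partial f_{i,t}(x_{i,t})^T(\tilde x_i-x_{i,t})+t\big(\|\tilde x_i-x_{i,t}\|^2-\|\tilde x_i-x_{i,t+1}\|^2\big)\Big].$$

For the regret, take $\tilde x=x_t^*$, divide by $\sqrt t$ and sum over $t\le T$. The left sides have a nonnegative sum, because $\bar\mu_1=0$ and the weights decrease. The distance terms sum to at most $NR^2\sqrt T+2RV_T$. Convexity of $f_{i,t}$ then gives the regret bound.

For the violation, fix a feasible $\tilde x$ and sum over $t<T$. This gives

$$\tfrac N2\|\bar\mu_T\|^2\le(K+NR^2)T+NGR\,T^{3/2}.$$

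By (7) and conservation, $\sum_{t=2}^T\sum_ig_{i,t}\le N\bar\mu_T$ coordinatewise. Hence $\operatorname{Reg}^c(T)\le NF+N\|\bar\mu_T\|$. ∎
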